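\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof of the SGD Distributional Dynamics\\ of Three Layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a wide neural network is trained by stochastic gradient descent (SGD), the distribution of its weights follows a non-linear partial differential equation (PDE). Luo, Wang and Fung stated a theorem of this kind for the second hidden layer of a three-layer network. We give a short proof under their three assumptions, with weaker conditions on the width and the step size. The contraction that constructs the solution of the PDE also proves convergence, because the empirical distribution of the weights is almost a fixed point of it. The same argument gives a corrected form of their first-layer theorem, which is false as printed, and proves independence of the two layers under a mean field hypothesis on the first layer.
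\end{abstract}

\tableofcontents

\section{Introduction}

Multi-layer neural networks are fitted by running stochastic gradient descent (SGD) on a non-convex risk, and the individual weights are hard to follow. Their distribution is more tractable. For one wide hidden layer, Mei, Montanari and Nguyen \cite{MMN} showed that it converges to the solution of a non-linear partial differential equation (PDE). Luo, Wang and Fung \cite{LWF} considered two hidden layers. Their main result \cite[Theorem 3.1]{LWF} is the corresponding almost sure limit for the second layer, and this paper gives a short proof of it. The solution of the PDE is the fixed point of a contraction. The empirical distribution of SGD is a fixed point of the same contraction up to three small errors: the initial sampling error, a rounding error, and a martingale. It is therefore close to the solution.

Existing proofs of such limits for SGD mainly follow two routes. The first couples the weights to independent copies of a non-linear process, after Sznitman \cite{Szn}; see \cite{MMN,MMM,LWF,GNS}, and \cite{AOY,PN} for other deep architectures. The second proves tightness, identifies the limit points, and proves uniqueness \cite{SS1,SS2}. Our argument needs no independent copies, no concentration bound for the interaction term, no union bound over neurons, no tightness, and no separate well-posedness theorem for the non-linear equation. Avoiding independence is useful here, since all second-layer neurons read a first layer whose training depends on all of them.

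The ingredients are classical. The contraction on curves of measures comes from the theory of the Vlasov equation \cite{BH,Dob,Neu}. Regarding a particle system as one process on the set of labels is due to Tanaka \cite{Tan}. The closest earlier work is that of Coghi, Deuschel, Friz and Maurelli \cite{CDFM}, who develop Tanaka's idea and obtain mean field limits from the dependence of a fixed point on additive noise. Our Proposition \ref{prop:det} is an elementary variant of their stability theorem which avoids laws on path space and optimal couplings. Splitting SGD into a drift and a martingale is the ODE method of stochastic approximation \cite{Ben}, and stability of approximate solutions is used for a different SGD limit in \cite{CPPS}. Our contribution is to combine these ideas into a short proof that allows an arbitrary trained first layer.

Three points about scope should be stated at once.
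\begin{itemize}
\item The PDE of \cite[Theorem 3.1]{LWF} contains the first-layer weights without saying at which value they are taken. We take their current value and prove the theorem with no additional assumption. With their initial or limiting value the theorem is false in general (Section \ref{ex:second}). The limiting value is allowed once the potentials are continuous in these weights (Corollary \ref{cor:limit}).
\item The first-layer statement \cite[Theorem 3.2]{LWF} is false as printed (Section \ref{ex:first}), and we prove it with a corrected potential. We prove the independence statement \cite[Theorem 3.4]{LWF} for the corrected dynamics, under a fifth assumption different from theirs.
\item These theorems are qualitative. We do not claim the neuron-by-neuron rate of \cite[Lemma 2]{LWF}, or the dimension-free rates of \cite{MMM}.
\end{itemize}

Section 2 sets up the network and the algorithm. Section 3 states the equations and proves the limit theorems. Section 4 gives three examples that explain the form of the statements.

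\section{Neural networks and SGD}

Let $(x_k,y_k)_{k\ge1}$ be i.i.d.\ copies of a labelled example $(x,y)$. The first hidden layer has weights $\bu=(u_i)_{i\le N_1}$ with $u_i\in\R^{D_1}$, and the second has weights $w_j\in\R^{D_2}$, $j\le N_2$. For activations $\sigma_1,\sigma_2$ and a probability measure $\rho\in P(\R^{D_2})$, put
\[
\phi(x;\bu,w)=\sigma_2\big((\sigma_1(x;u_i))_{i\le N_1};w\big),\qquad
\hat y(x;\bu,\rho)=\int\phi(x;\bu,w)\,\rho(dw).
\]
The network outputs $\hat y$ with $\rho$ equal to the empirical distribution of the $w_j$. Its risk under squared loss is $\E y^2+2\int V\,d\rho+\iint U\,d\rho\,d\rho$, where
\[
V(\bu,w)=-\E\{y\,\phi(x;\bu,w)\},\qquad
U(\bu,w,w')=\E\{\phi(x;\bu,w)\,\phi(x;\bu,w')\}.
\]

Write $\hat\mu_k=N_1^{-1}\sum_i\delta_{u_i^k}$ and $\hat\rho_k=N_2^{-1}\sum_j\delta_{w_j^k}$ for the empirical distributions after $k$ steps. With step size $\epsilon\xi(k\epsilon)$ and residual $r_k=y_{k+1}-\hat y(x_{k+1};\bu^k,\hat\rho_k)$, the iteration of \cite{LWF} is
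\begin{align}
u_i^{k+1}&=u_i^k+2\epsilon\xi(k\epsilon)\,r_k\,\nabla_u\sigma_1(x_{k+1};u_i^k),\label{sgd1}\\
w_j^{k+1}&=w_j^k+2\epsilon\xi(k\epsilon)\,r_k\,\nabla_w\phi(x_{k+1};\bu^k,w_j^k).\label{sgd2}
\end{align}
The initial weights $u_i^0\sim\mu_0$ and $w_j^0\sim\rho_0$ are independent of each other and of the data. Let $\F_k$ be the $\sigma$-field generated by them and by the first $k$ examples. We abbreviate $[t]=\lfloor t/\epsilon\rfloor$.

To give the gradients a meaning, each activation is understood to be Borel, locally Lipschitz in its own weight, and, at each value of the weights, differentiable in that weight for almost every $x$. Assumption \ref{a2} below bounds the gradients in $L^2$, and hence also the difference quotients. Gradients therefore commute with the expectations in which they occur.

We measure the distance between probability measures by
\[
d(\pi,\pi')=\sup\Big\{\Big|\int f\,d\pi-\int f\,d\pi'\Big|:\ \|f\|_\infty\le1,\ \|f\|_{\rm Lip}\le1\Big\}.
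\]
A solution of a PDE always means a weakly continuous curve of probability measures satisfying it in the sense of distributions. For a random vector, $\|Y\|_{\psi_2}=\sup_{|v|=1}\|\langle v,Y\rangle\|_{\psi_2}$ is the sub-Gaussian norm. We use three textbook facts.
\begin{itemize}
\item[(F1)] The space $(P(\R^D),d)$ is complete and separable, and $d$ metrizes weak convergence $\Rightarrow$ \cite[Chapter 11]{Dud}.
\item[(F2)] Let $v_t(\theta)$ be bounded, Borel, and Lipschitz in $\theta$ uniformly in $t$, and let $\Phi_t$ be its flow. The only solution of the linear equation $\partial_t\pi_t+\dv(\pi_tv_t)=0$ starting at $\pi_0$ is the image measure $(\Phi_t)_\#\pi_0$ \cite[Section 8.1]{AGS}.
\item[(F3)] If $\|Y\|_{\psi_2}\le A$, then $\E e^{\langle v,Y-\E Y\rangle}\le e^{C_0A^2|v|^2}$ for all $v$, where $C_0$ is an absolute constant \cite[Sections 2.5--2.6]{Ver}.
\end{itemize}

\section{Theoretical Work}

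Limits are taken along training runs $n=1,2,\dots$, defined on one probability space with arbitrary dependence between runs. The widths, $\epsilon$ and $\sigma_2$ may depend on $n$. The dimensions $D_1,D_2$, the remaining data and all constants in the assumptions do not. Throughout we require
\begin{equation}\label{regime}
\epsilon\log n\to0,
\end{equation}
and we call a layer \emph{wide} if it has at least $n$ neurons in run $n$. In \cite[Theorem 3.1]{LWF} the runs are indexed by $N_2$, with $\epsilon\to0$ and $\epsilon\log(N_2/\epsilon)\to0$. Thus the second layer is wide and \eqref{regime} holds. We will not need their further condition $N_2/\log(N_2/\epsilon)\to\infty$.

The initial empirical distribution of a wide layer converges weakly to its initial law, almost surely. Indeed, for $|f|\le1$, Hoeffding's inequality bounds the probability of an error $\delta$ in the average of $f$ by $2e^{-n\delta^2/2}$. Now apply the Borel--Cantelli lemma to a countable dense set of compactly supported continuous functions.

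\subsection{Theoretical Framework}

\subsubsection{Marginal Distribution of Second Layer}

Define
\[
\Psi_2(w;\bu,\rho)=V(\bu,w)+\int U(\bu,w,w')\,\rho(dw')=\E\{(\hat y(x;\bu,\rho)-y)\,\phi(x;\bu,w)\}.
\]
The second-layer equation of \cite{LWF}, with the first layer at its current value, is
\begin{equation}\label{pde2}
\partial_t\rho_t=2\xi(t)\dv_w\big\{\rho_t\nabla_w\Psi_2(w;\bu^{[t]},\rho_t)\big\}.
\end{equation}
Its solution depends on the run through $\bu^{[t]}$, so convergence to it means that $d(\hat\rho_{[t]},\rho_t)\to0$.

\subsubsection{Marginal Distribution of First Layer}

The potential that matches \eqref{sgd1} is
\[
\Psi_1(u;\bu,\rho)=\E\{(\hat y(x;\bu,\rho)-y)\,\sigma_1(x;u)\},
\]
where $u$ and $\bu$ are separate arguments. It leads to
\begin{equation}\label{pde1}
\partial_t\mu_t=2\xi(t)\dv_u\big\{\mu_t\nabla_u\Psi_1(u;\bu^{[t]},\hat\rho_{[t]})\big\}.
\end{equation}
The equation in \cite{LWF} uses the first-layer gradient of $\Psi_2$ in place of $\nabla_u\Psi_1$.

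\subsubsection{Joint Distribution}

Suppose that $\phi$ depends on $\bu$ only through its empirical distribution $\mu$. We may then write $\mu$ in place of $\bu$ in $\Psi_1$ and $\Psi_2$. This gives a closed equation for a law $\pi_t$ of pairs $(u,w)$, with marginals $\mu_t$ and $\rho_t$:
\begin{equation}\label{pde12}
\partial_t\pi_t=2\xi(t)\dv_{(u,w)}\big\{\pi_t\nabla_{(u,w)}\big(\Psi_1(u;\mu_t,\rho_t)+\Psi_2(w;\mu_t,\rho_t)\big)\big\}.
\end{equation}

\subsection{Convergence Properties}

Call a field $G:\R^D\times P(\R^D)\to\R^D$ \emph{$L$-regular} if
\[
|G|\le L,\qquad |G(\theta,\pi)-G(\theta',\pi')|\le L\big(|\theta-\theta'|+d(\pi,\pi')\big).
\]
We begin with the fixed point argument, which makes no reference to SGD.

\begin{proposition}\label{prop:det}
Let $(b_t)_{0\le t\le T}$ be $L$-regular fields, Borel in $t$. For each $\pi_0\in P(\R^D)$ the equation
\begin{equation}\label{pde}
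\partial_t\pi_t+\dv\{\pi_t\,b_t(\cdot,\pi_t)\}=0
\end{equation}
has exactly one solution. Let $X_t$ be a right-continuous process on any probability space, with expectation $\mathbf E$, and let $\nu_t$ be the law of $X_t$. If
\begin{equation}\label{defect}
\mathbf E\Big|X_t-X_0-\int_0^tb_s(X_s,\nu_s)\,ds\Big|\le\eta\qquad\text{for all }t\le T,
\end{equation}
then $d(\nu_t,\pi_t)\le2e^{4Lt}\big(d(\nu_0,\pi_0)+\eta\big)$ for all $t\le T$.
\end{proposition}

\begin{proof}
For bounded Borel $h$ on $[0,T]$ put $\|h\|=\sup_te^{-4Lt}|h(t)|$. Integrating the exponential gives
\begin{equation}\label{quarter}
\Big\|L\int_0^{\,\cdot}h(s)\,ds\Big\|\le\tfrac14\|h\|.
\end{equation}
By (F1), the Borel curves $m:[0,T]\to P(\R^D)$ form a complete space under $\dd(m,m')=\|d(m_\cdot,m'_\cdot)\|$. Let $\Phi^m_t$ be the flow of $b_t(\cdot,m_t)$, and set $(\Gamma m)_t=(\Phi_t^m)_\#\pi_0$. By (F2), the solutions of \eqref{pde} are exactly the fixed points of $\Gamma$.

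\emph{The map $\Gamma$ is a contraction.} The function $h(t)=|\Phi_t^m(a)-\Phi_t^{m'}(a')|$ satisfies
\[
h(t)\le|a-a'|+L\int_0^t\big(h(s)+d(m_s,m_s')\big)\,ds.
\]
Hence \eqref{quarter} gives $\|h\|\le\frac43|a-a'|+\frac13\dd(m,m')$. Taking $a=a'$ shows that $\dd(\Gamma m,\Gamma m')\le\frac13\dd(m,m')$, so $\Gamma$ has a unique fixed point $\pi$. Taking $m=m'$ shows that $\Phi_t^m$ is Lipschitz with constant $\frac43e^{4Lt}$.

\emph{The curve $\nu$ is almost fixed.} Let $g(t)=\mathbf E|X_t-\Phi_t^\nu(X_0)|$. By \eqref{defect}, $g$ is bounded by $\eta+2LT$ and satisfies $g(t)\le\eta+L\int_0^tg(s)\,ds$. Thus $\|g\|\le\frac43\eta$ by \eqref{quarter}, and
\[
d(\nu_t,(\Gamma\nu)_t)\le g(t)+d\big((\Phi^\nu_t)_\#\nu_0,(\Phi^\nu_t)_\#\pi_0\big)\le\tfrac43e^{4Lt}\big(\eta+d(\nu_0,\pi_0)\big).
\]
The claim now follows from $\dd(\nu,\pi)\le\dd(\nu,\Gamma\nu)+\frac13\dd(\nu,\pi)$.
\end{proof}

We apply this to the trajectory of a neuron chosen at random.

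\begin{proposition}\label{prop:sgd}
Fix $A$ and $D$, and let $\|\xi\|_\infty,\|\xi\|_{\rm Lip}\le A$. In each run let $\theta_1^k,\dots,\theta_N^k\in\R^D$ have empirical distribution $\hat\pi_k$ and satisfy
\[
\theta_j^{k+1}=\theta_j^k+2\epsilon\xi(k\epsilon)F_j^{k+1},
\]
with $F_j^{k+1}$ measurable for $\F_{k+1}$. Suppose that, conditionally on $\F_k$, the vector $F_j^{k+1}$ has $\psi_2$-norm at most $A$ and mean $G_k(\theta_j^k,\hat\pi_k)$, where $G_k$ is a random $A$-regular field. Let $\pi_t$ solve \eqref{pde} with $b_t=2\xi(t)G_{[t]}$ and a possibly random $\pi_0$. If $d(\hat\pi_0,\pi_0)\to0$ almost surely, then for every $T>0$,
\[
\sup_{t\le T}d(\hat\pi_{[t]},\pi_t)\to0\qquad\text{almost surely.}
\]
\end{proposition}

\begin{proof}
Define martingales $M_j$ and their largest average size $Z$ by
\[
M_j^k=2\epsilon\sum_{\ell<k}\xi(\ell\epsilon)\big(F_j^{\ell+1}-\E\{F_j^{\ell+1}\mid\F_\ell\}\big),\qquad
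Z=\max_{k\le T/\epsilon}\frac1N\sum_{j}|M_j^k|.
\]
Summing the recursion gives
\[
\theta_j^{[t]}-\theta_j^0=M_j^{[t]}+\int_0^{\epsilon[t]}2\xi(\epsilon[s])\,G_{[s]}(\theta_j^{[s]},\hat\pi_{[s]})\,ds.
\]
Replacing $\epsilon[s]$ by $s$ and $\epsilon[t]$ by $t$ changes the integral by at most $2A^2(T+1)\epsilon$. Now fix the outcome of the run, and let $X_t=\theta_J^{[t]}$ with $J$ uniform on $\{1,\dots,N\}$. This process has law $\hat\pi_{[t]}$ and satisfies \eqref{defect} with $\eta=Z+2A^2(T+1)\epsilon$. Proposition \ref{prop:det}, with $L=2A^2$, gives
\[
\sup_{t\le T}d(\hat\pi_{[t]},\pi_t)\le2e^{8A^2T}\big(d(\hat\pi_0,\pi_0)+Z+2A^2(T+1)\epsilon\big).
\]

It remains to show that $Z\to0$. Put $C=4C_0A^4TD$ and let $\lambda>0$. By (F3) and successive conditioning, $\E e^{\langle v,M_j^k\rangle}\le e^{C\epsilon\lambda^2}$ for $v\in\{\pm\lambda\}^D$ and $k\le T/\epsilon$. One of these $2^D$ vectors satisfies $\langle v,M_j^k\rangle\ge\lambda|M_j^k|$. By convexity of the exponential,
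\[
\E e^{\lambda Z}\le\sum_{k\le T/\epsilon}\frac1N\sum_j\E e^{\lambda|M_j^k|}\le2^D(1+T/\epsilon)\,e^{C\epsilon\lambda^2}.
\]
For $\delta>0$, Markov's inequality with $\lambda=\delta/(2C\epsilon)$ yields
\[
\mathbb P(Z>\delta)\le2^D(1+T/\epsilon)\,e^{-\delta^2/(4C\epsilon)}.
\]
By \eqref{regime}, for large $n$ this is at most $e^{-\delta^2/(8C\epsilon)}\le n^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

We return to the network. The following are Assumptions 1--3 of \cite{LWF}, with a common constant $K$. Their condition $\int_0^\infty\xi=\infty$ is not needed.

\begin{assump}\label{a1}
$\|\xi\|_\infty\le K$ and $\|\xi\|_{\rm Lip}\le K$.
\end{assump}

\begin{assump}\label{a2}
$|y|,|\sigma_1|,|\sigma_2|\le K$. For all values of the weights, the random vectors $\nabla_u\sigma_1(x;u)$ and $\nabla_w\phi(x;\bu,w)$ have $\psi_2$-norm at most $K$.
\end{assump}

\begin{assump}\label{a3}
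For each $\bu$, the maps $w\mapsto\nabla_wV(\bu,w)$ and $(w,w')\mapsto\nabla_wU(\bu,w,w')$ are bounded by $K$ and are $K$-Lipschitz.
\end{assump}

\begin{thm}[Main theorem]\label{thm:second}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that the second layer is wide. The width of the first layer is arbitrary. Then \eqref{pde2} has a unique solution starting at $\rho_0$, and for every $T>0$,
\[
\sup_{t\le T}d(\hat\rho_{[t]},\rho_t)\to0\qquad\text{almost surely.}
\]
\end{thm}

\begin{proof}
Take $\theta_j^k=w_j^k$, and set
\[
F_j^{k+1}=r_k\nabla_w\phi(x_{k+1};\bu^k,w_j^k),\qquad G_k(w,\rho)=-\nabla_w\Psi_2(w;\bu^k,\rho).
\]
Given $\F_k$, the current weights are constants and the next example has the law of $(x,y)$. So $F_j^{k+1}$ has conditional mean $G_k(w_j^k,\hat\rho_k)$. Since $|r_k|\le2K$, its conditional $\psi_2$-norm is at most $2K^2$.

By Assumption \ref{a3}, $G_k$ is bounded by $2K$ and is $2K$-Lipschitz in $w$. It is $K$-Lipschitz in $\rho$, because for a unit vector $v$ the function $w'\mapsto\langle v,\nabla_wU(\bu^k,w,w')\rangle/K$ is admissible in the definition of $d$. Propositions \ref{prop:det} and \ref{prop:sgd} now apply.
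\end{proof}

The proof uses neither the rule \eqref{sgd1} nor the composite form of $\phi$. It only needs $\bu^k$ to be $\F_k$-measurable. Thus it also covers a first layer that is frozen or trained by back-propagation. When $\phi$ does not depend on $\bu$, it gives the almost sure two-layer limit of \cite[Theorem 3]{MMN}.

If the first layer has a limit, that limit can be put into the equation. The continuity required below follows from Assumption 4 of \cite{LWF}.

\begin{cor}\label{cor:limit}
In Theorem \ref{thm:second}, let $N_1$ and $\sigma_2$ be fixed, and let $V,U$ be continuous in $\bu$. Suppose that, almost surely, $\bu^{[t]}\to\bar\bu_t$ for all $t$. Let $\bar\rho_t$ solve \eqref{pde2} from $\rho_0$, with $\bar\bu_t$ in place of $\bu^{[t]}$. Then, almost surely, $\hat\rho_{[t]}\Rightarrow\bar\rho_t$ for all $t$.
\end{cor}

\begin{proof}
The difference quotients of $\Psi_2$ in $w$ are continuous in $\bu$, and they converge uniformly by Assumption \ref{a3}. Hence $\nabla_w\Psi_2$ is continuous in $\bu$. Fix an outcome, and let $X_t$ follow the flow that transports $\bar\rho_t$, with $X_0\sim\rho_0$. For the field of \eqref{pde2}, this process satisfies \eqref{defect} with
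\[
\eta=2K\int_0^T\!\!\int\big|\nabla_w\Psi_2(w;\bu^{[s]},\bar\rho_s)-\nabla_w\Psi_2(w;\bar\bu_s,\bar\rho_s)\big|\,\bar\rho_s(dw)\,ds.
\]
By bounded convergence $\eta\to0$. Proposition \ref{prop:det} gives $\sup_{t\le T}d(\bar\rho_t,\rho_t)\to0$, and Theorem \ref{thm:second} finishes the proof.
\end{proof}

For the first layer we impose the analogue of Assumption \ref{a3} on the corrected potential.

\begin{assump}\label{a4}
For all $\bu$ and $\rho$, the map $u\mapsto\nabla_u\Psi_1(u;\bu,\rho)$ is bounded by $K$ and is $K$-Lipschitz.
\end{assump}

\begin{thm}\label{thm:first}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a4} hold and that the first layer is wide. The width of the second layer is arbitrary. Then \eqref{pde1} has a unique solution starting at $\mu_0$, and $\sup_{t\le T}d(\hat\mu_{[t]},\mu_t)\to0$ almost surely for every $T>0$.
\end{thm}

\begin{proof}
Take $\theta_i^k=u_i^k$ and $F_i^{k+1}=r_k\nabla_u\sigma_1(x_{k+1};u_i^k)$. The conditional $\psi_2$-norm is again at most $2K^2$. The conditional mean is given by $G_k(u,\mu)=-\nabla_u\Psi_1(u;\bu^k,\hat\rho_k)$, which is constant in $\mu$ and is $K$-regular by Assumption \ref{a4}. Apply Propositions \ref{prop:det} and \ref{prop:sgd}.
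\end{proof}

Finally we let both widths grow. The number of inputs of $\sigma_2$ then changes with the run, and \cite{LWF} does not specify how $\sigma_2$ changes with it. We use the following mean field hypothesis.

\begin{assump}\label{a5}
There is a function $\phi(x;\mu,w)$, defined for $\mu\in P(\R^{D_1})$ and common to all runs, which equals $\phi(x;\bu,w)$ when $\mu$ is the empirical distribution of $\bu$. The fields $\nabla_u\Psi_1(u;\mu,\rho)$ and $\nabla_w\Psi_2(w;\mu,\rho)$ are bounded and Lipschitz in their three arguments.
\end{assump}

For instance, let $\phi(x;\mu,w)=s(z,w)$ with $z=\int\sigma_1(x;u)\,\mu(du)$. Suppose that $y$ is bounded, and that $s$ and $\sigma_1(x;\cdot)$ are bounded together with their first two derivatives, uniformly in $x$. Both fields are then expectations of products of uniformly bounded Lipschitz functions, so the assumption holds. Networks with a separate weight on each of the $N_1N_2$ edges have $D_2\to\infty$ when $N_1\to\infty$. That limit lies outside the present setting and is treated in \cite{SS2,AOY,PN}.

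\begin{thm}\label{thm:joint}
Suppose that Assumptions \ref{a1}, \ref{a2} and \ref{a5} hold and that both layers are wide. Then \eqref{pde12} has a unique solution starting at $\mu_0\otimes\rho_0$, and it satisfies $\pi_t=\mu_t\otimes\rho_t$. Almost surely, $\hat\mu_{[t]}\Rightarrow\mu_t$ and $\hat\rho_{[t]}\Rightarrow\rho_t$ for all $t$. The layers are asymptotically independent: for fixed $i,j,t$,
\[
\operatorname{Law}\big(u_i^{[t]},w_j^{[t]}\big)\Rightarrow\mu_t\otimes\rho_t.
\]
\end{thm}

\begin{proof}
Proposition \ref{prop:sgd} does not require independent particles, so we apply it to all $N_1N_2$ pairs $(u_i^k,w_j^k)$. Their empirical distribution is $\hat\pi_k=\hat\mu_k\otimes\hat\rho_k$, and $\hat\pi_0\Rightarrow\mu_0\otimes\rho_0$ almost surely. The vector $F$ for a pair consists of the two vectors used above, so its conditional $\psi_2$-norm is at most $4K^2$. Its conditional mean is given by
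\[
G((u,w),\pi)=-\big(\nabla_u\Psi_1(u;\mu,\rho),\,\nabla_w\Psi_2(w;\mu,\rho)\big),
\]
where $\mu,\rho$ are the marginals of $\pi$. Taking marginals does not increase $d$, so $G$ is regular by Assumption \ref{a5}. Hence \eqref{pde12} has a unique solution, which is deterministic, and almost surely $\hat\pi_{[t]}\Rightarrow\pi_t$ for all $t$. The marginals converge as well.

Along this solution the velocity of $u$ does not involve $w$, and that of $w$ does not involve $u$. The flow therefore acts separately on the two coordinates. By (F2), $\pi_t$ is a product.

Relabelling the neurons within either layer preserves the initial law and commutes with SGD. All pairs thus have the same law. For bounded continuous $f$, bounded convergence gives
\[
\E f\big(u_i^{[t]},w_j^{[t]}\big)=\E\int f\,d\hat\pi_{[t]}\to\int f\,d\pi_t.\qedhere
\]
\end{proof}

\begin{cor}
In Theorem \ref{thm:joint}, every weak limit of $\pi_t$ as $t\to\infty$ is a product measure. If $\mu_0$ and $\rho_0$ have finite second moments, then $u$ and $w$ are uncorrelated under each $\pi_t$.
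\end{cor}

\begin{proof}
A weak limit of product measures is a product. The flow moves points a bounded distance in finite time, so second moments remain finite.
\end{proof}

\section{Exploratory Examples}

In this section $D_1=D_2=1$, $\xi\equiv1$, $y\equiv1$, and $x$ is uniform on $[-1,1]$. We take $N_2=n$ and $\epsilon=1/n$, which satisfy all the growth conditions of \cite{LWF}.

\subsection{Second Layer}\label{ex:second}

Let $N_1=1$, $\sigma_1(x;u)=\tanh x\tanh u$ and $\sigma_2(z;w)=\mathbf 1\{z\ne0\}\tanh w$. Start all weights at $0$. Then
\[
V(u,w)=-\mathbf 1\{u\neq0\}\tanh w,\qquad U(u,w,w')=\mathbf 1\{u\ne0\}\tanh w\tanh w',
\]
and Assumptions \ref{a1}--\ref{a3} hold. Almost surely, $u^{k+1}-u^k$ is a nonzero $\F_k$-measurable multiple of $\tanh x_{k+1}$. Its conditional law has no atoms, so $u^k\ne0$ for all $k\ge1$. Its conditional mean is zero, so $u^{[t]}\to0$ almost surely by Proposition \ref{prop:sgd} with $N=1$.

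For $t\ge\epsilon$ the solution of \eqref{pde2} is $\delta_{g(t-\epsilon)}$, where $g'=2(1-\tanh g)\sech^2g$ and $g(0)=0$. By Theorem \ref{thm:second}, $\hat\rho_{[t]}\Rightarrow\delta_{g(t)}$, and $g(t)>0$ for $t>0$. On the other hand, the initial and limiting values of the first layer are both $0$, and inserting $u=0$ in the PDE gives $\rho_t\equiv\delta_0$. So under Assumptions \ref{a1}--\ref{a3} alone, neither value can replace $\bu^{[t]}$.

\subsection{First Layer}\label{ex:first}

Let $N_1=n$, $\sigma_1(x;u)=\tanh u$ and $\sigma_2\equiv0$, and start all weights at $0$. Then $V=U=0$, and Assumptions 1--4 of \cite{LWF} hold. Their first-layer equation has zero velocity, so \cite[Theorem 3.2]{LWF} asserts that $\hat\mu_{[t]}\Rightarrow\delta_0$. But \eqref{sgd1} reads
\[
u_i^{k+1}=u_i^k+2\epsilon\sech^2u_i^k.
\]
This is Euler's scheme for $g'=2\sech^2g$, $g(0)=0$. Thus $\hat\mu_{[t]}\Rightarrow\delta_{g(t)}\ne\delta_0$ for $t>0$, in agreement with Theorem \ref{thm:first}.

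\subsection{Independence of the Layers}

Let $N_1=n$, $\sigma_1(x;u)=\sin u$ and $\sigma_2(z;w)=\tanh z_1\tanh w$. Let $\mu_0$ be uniform on $\{\pm\pi/2\}$, and let $\rho_0=\delta_0$. Assumptions 1--4 of \cite{LWF} hold with constants independent of $n$. The first layer never moves. With $c=\tanh1$, the sequence $\operatorname{sign}(u_1^0)\,w_1^k$ is Euler's scheme for
\[
g'=2c(1-c\tanh g)\sech^2g,\qquad g(0)=0.
\]
The law of $(u_1^{[t]},w_1^{[t]})$ therefore tends to the uniform law on the two points $\pm(\pi/2,g(t))$. For $t>0$ this is not a product. The independence in Theorem \ref{thm:joint} thus needs some hypothesis beyond those four. The fifth assumption of \cite{LWF} concerns a ratio of limiting velocities. Its denominator vanishes here, and we make no claim about independence under that assumption.

\end{document}
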